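# Exact Inference in Multiply Connected Credal Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Credal sentential decision diagrams* are logic circuits whose disjunctive gates carry sets of probability mass functions. Mattei et al. (2020) gave polynomial-time algorithms for lower conditional probabilities and for the robustness of a most probable explanation. They proved them exact on singly connected circuits and left the general case open. We settle it for both tasks. (i) Conditional queries can be answered exactly on any circuit in time $2^{\rho^2}\mathrm{poly}(L)$, where $L$ is the input length and $\rho$ is an efficiently computable *sharing rank*, equal to zero for singly connected circuits. In particular, time $2^{4^k}\mathrm{poly}(L)$ suffices when $k$ variables are unobserved. (ii) Under the exponential time hypothesis, the exponents $\rho^2$ and $4^k$ are optimal up to constant factors. (iii) Even if every node has at most two contexts, it is NP-hard to approximate a lower conditional probability within any additive constant below $1/2$. (iv) The robustness of a most probable explanation can be decided exactly in polynomial time on any circuit.

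## 1. Introduction

Probabilistic circuits represent a joint mass function in a form that makes inference efficient. Well-known examples are sum-product networks (SPNs) [1] and *probabilistic sentential decision diagrams* (PSDDs) [2], which attach probabilities to a compiled logical constraint [3]. When the data do not support sharp parameters, each local mass function can be replaced by a set of them, called a *credal set*. This step turns Bayesian networks into credal networks [4], SPNs into credal SPNs [5], and PSDDs into the *credal sentential decision diagrams* (CSDDs) of Mattei et al. [6].

Marginal inference in CSDDs is tractable for any topology. For conditional queries and for the robustness of *maximum a posteriori* (MAP) inference, the algorithms of [6] are proved exact on singly connected circuits [6, Theorems 4 and 6]. On other circuits they may give one node different parameters in different contexts, and they return only a conservative bound. The exact method offered there for this case is exponential in the number of such nodes. Whether the two tasks have efficient exact algorithms is the open question that closes [6].

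We answer this question. Our main result removes the topological assumption from the theorem on conditional queries. The cost of exact inference is governed by the rank $\rho$ of the matrix recording which completions of the evidence visit which shared nodes. The singly connected case has $\rho=0$, and $\rho$ can be small when arbitrarily many nodes are shared. It follows that conditional inference is fixed-parameter tractable in the number $k$ of unobserved variables. A matching lower bound shows that, under the exponential time hypothesis, polynomial time is achievable precisely up to $k=\frac12\log_2\log_2L+O(1)$. With $\rho$ unrestricted, two contexts per node already rule out any nontrivial constant-error approximation unless P = NP. MAP robustness, in contrast, is tractable for every CSDD.

Several earlier works are close to ours. Conditional expectations and MAP robustness in credal SPNs are studied in [5] and [7]. Circuits that are not trees are considered in [8], which gives an algorithm for expectations of factorizing functions under structural assumptions and proves NP-hardness in general. Outer bounds obtained by untying parameters are analysed in [9]. Inference in credal trees with at most ternary variables is NP-hard [10], so NP-hardness alone is to be expected for CSDDs. Those trees, however, admit a fully polynomial approximation scheme [11].

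We also borrow some techniques. Enumerating sign vectors of a hyperplane arrangement is a known method for quadratic optimization of fixed rank [12, 13]. Here the objective is a ratio of polynomials of unbounded degree over a product of polytopes. Grouping vertices is standard in lower bounds [14], and independent sets and gap amplification by products were used for MAP inference in SPNs in [15]. Our robustness algorithm carries over to circuits the idea of De Bock, de Campos and Antonucci [16], who optimize a probability ratio factor by factor in a graphical model.

Section 2 gives an example and Section 3 the background. Conditional queries are solved in Section 4 and proved hard in Section 5. Section 6 treats MAP robustness and Section 7 concludes. All proofs are collected in the appendix.

## 2. A Running Example

A device is faulty ($X$) with probability $1/2$. A fault always triggers an alarm $A$, so the logical constraint is $X\to A$. Without a fault, the alarm has a probability $a\in[1/4,1/2]$. There are also $d\ge2$ unrelated readings $Y_1,\dots,Y_d$, each true with a probability in $[1/3,2/3]$. In the circuit, the two cases $X$ and $\neg X$ lead to the same sub-circuit for the readings.

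Suppose that $A$ and all the readings are observed to be true. The readings cancel in Bayes' rule, so the posterior probability of a fault is $1/(1+a)$. Its lower bound is $2/3$, and a fault is always the most probable explanation.

The algorithms of [6] give each reading probability $1/3$ under $X$ and $2/3$ under $\neg X$. They return the lower bound $1/(1+2^{d-1})$ and do not certify robustness. The brute-force correction inspects $2^d$ combinations. Yet the $d$ shared parameters are all used by the same joint states, so they should all be pushed in the same direction. Section 4 generalizes this observation.

## 3. Background

### 3.1. Credal Sentential Decision Diagrams

A *vtree* is a full binary tree whose leaves are Boolean variables. It is *right-linear* if every left child is a leaf. A sentential decision diagram (SDD) is a rooted acyclic circuit in which each node is *normalized* for one vtree node.

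- A node normalized for a leaf $Z$ is *terminal*. It is one of $Z,\neg Z,\top,\bot$.
- Any other node is a *decision node* $\{(p_i,s_i)\}_i$ and represents $\bigvee_i p_i\wedge s_i$. The pairs are its *elements*. The *primes* $p_i$ and the *subs* $s_i$ are normalized for the left and right child of its vtree node. The primes are satisfiable, mutually exclusive and exhaustive.

Unsatisfiable nodes are written $\bot$, and $r$ denotes the root. As in [6], distinct nodes may represent the same formula. The *multiplicity* of a node is the number of its contexts, that is, of paths reaching it from $r$. The SDD is *singly connected* if all multiplicities are one.

The *branches* of a decision node are its elements with $s_i\ne\bot$. The branches of a terminal node are the states of its variable that satisfy it.

**Definition 1 (CSDD [6]).** A CSDD is an SDD in which every node $n\neq\bot$ has a nonempty polytope $\mathbb K_n$ of strictly positive mass functions over its branches. The node is *precise* if $\mathbb K_n$ is a singleton. A *selection* is an element $\theta=(\theta_n)_n$ of $\Theta=\prod_n\mathbb K_n$.

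Each selection is a PSDD and induces a joint mass function $\mathbb P_\theta$. The *strong extension* is the convex hull of these mass functions. The polytopes are given by rational linear constraints, and $L$ is the bit length of the whole input.

### 3.2. Traces

A *trace* of a node $n$ consists of a pair $(n,b)$, with $b$ a branch of $n$, together with a trace of $p$ and a trace of $s$ if $b=(p,s)$. As the primes form a partition, induction shows that the traces of $n$ correspond bijectively to its models. No node occurs twice in a trace. We write $T(\mathbf z)$ for the trace of a model $\mathbf z$ of $r$, and $n\in T(\mathbf z)$ if it visits $n$. Then

$$\mathbb P_\theta(\mathbf z)=\prod_{(n,b)\in T(\mathbf z)}\theta_{n,b},\tag{1}$$

and non-models have probability zero. The same formula defines a mass function $\mathbb P_{\theta,n}$ at each node $n\ne\bot$.

The bijection gives an *exchange property*: the part of a trace rooted at $n$ can be replaced by any other trace of $n$, and this changes the model only on the variables of $n$.

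### 3.3. Inferences in CSDDs

Fix evidence $\mathbf e$. A *completion* is a model of $r$ that extends $\mathbf e$. We assume that the set $\mathcal C$ of completions is nonempty, so that $\mathbb P_\theta(\mathbf e)>0$ for all $\theta$.

A node or branch is *live* if the trace of some completion uses it. By the exchange property, a branch of a live node is live exactly when it starts a trace that agrees with $\mathbf e$. Hence one bottom-up pass and one top-down pass find all live nodes and branches. Sums and maxima over branches will range over live branches only.

Let $x$ be a state of an unobserved variable $X$. A conditional probability under a mixture is an average of those under its components. The lower bound over the strong extension is therefore

$$\underline{\mathbb P}(x\mid\mathbf e)=\min_{\theta\in\Theta}\frac{\mathbb P_\theta(x,\mathbf e)}{\mathbb P_\theta(\mathbf e)},$$

and the upper bound is $1-\underline{\mathbb P}(\neg x\mid\mathbf e)$. With $F_\mu(\theta):=\mathbb P_\theta(x,\mathbf e)-\mu\,\mathbb P_\theta(\mathbf e)$, we have

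$$\underline{\mathbb P}(x\mid\mathbf e)>\mu\iff\min_{\theta\in\Theta}F_\mu(\theta)>0.\tag{2}$$

By (1), $F_\mu$ is affine in each $\theta_n$. Both minima are thus attained at *vertex selections*, which pick a vertex of every $\mathbb K_n$.

## 4. Conditional Queries in Multiply Connected CSDDs

A live node is a *spine node* if $X$ is among its variables, and a *side node* otherwise. A live element $b$ of a spine node is a *link*. It consists of a spine node $u_b$ and a side node $w_b$. A side node is *below* $b$ if it is $w_b$ or is reached from $w_b$ through live elements.

**Definition 2 (Sharing rank).** A side node is *shared* if it is below two different links. It is *critical* if it is shared and not precise. Let $S$ be the set of critical nodes, and define $U\in\{0,1\}^{\mathcal C\times S}$ by

$$U_{\mathbf z,n}=1\iff n\in T(\mathbf z).$$

The *sharing rank* $\rho$ of the query is the rank of $U$ over the reals.

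No column of $U$ is zero, so $\rho=0$ exactly when $S=\emptyset$. This holds for every query in a singly connected CSDD. Note also that the prime and the sub of a live element of a shared node are shared.

For a side node, put $q_\theta(n)=\mathbb P_{\theta,n}(\mathbf e)$, which is positive. For a spine node, put $f_\theta(n)=\mathbb P_{\theta,n}(x,\mathbf e)-\mu\,\mathbb P_{\theta,n}(\mathbf e)$. In both cases $\mathbf e$ is restricted to the variables of $n$. We extend any message $q$ from nodes to branches by $q(b)=q(p)q(s)$ for an element $b=(p,s)$, and by $q(b)=1$ for a state. Equation (1) gives

$$q_\theta(n)=\sum_b\theta_{n,b}\,q_\theta(b),\qquad f_\theta(n)=\sum_b\theta_{n,b}\,f_\theta(u_b)\,q_\theta(w_b)\tag{3}$$

for side nodes and for spine decision nodes, respectively. Moreover, $f_\theta(r)=F_\mu(\theta)$.

For rank zero we use the recursion of [6, Algorithms 3 and 4], restated here.

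> **Algorithm 1: Queries of rank zero**
>
> **input:** CSDD, $x$, $\mathbf e$, $\mu$
>
> For each live node $n$, children before parents, optimize over $\theta_n\in\mathbb K_n$:
> - side node: $\underline q(n)\leftarrow\min\sum_b\theta_{n,b}\,\underline q(b)$ and $\overline q(n)\leftarrow\max\sum_b\theta_{n,b}\,\overline q(b)$
> - terminal spine node: $\underline f(n)\leftarrow\min\sum_b\theta_{n,b}\,(\mathbb 1[b=x]-\mu)$
> - spine decision node: $\underline f(n)\leftarrow\min\sum_b\theta_{n,b}\min\{\underline f(u_b)\,\underline q(w_b),\ \underline f(u_b)\,\overline q(w_b)\}$
>
> **output:** $\underline f(r)$

**Lemma 1.** *If $\rho=0$, Algorithm 1 returns $\min_\theta F_\mu(\theta)$. In this case the rational number $\underline{\mathbb P}(x\mid\mathbf e)$ and a selection attaining it can be computed in polynomial time.*

In general, a critical node affects the query only through the number $q_\theta(n)$. We will show that it suffices to decide whether this number should be minimized or maximized, and that these decisions are strongly coupled. Define

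$$\Sigma=\{\operatorname{sign}(U^{\mathsf T}y):\ y\in\mathbb R^{\mathcal C},\ U^{\mathsf T}y\text{ has no zero entry}\}\subseteq\{+1,-1\}^S.$$

For $S=\emptyset$, this set consists of the empty vector. The matrix $U$ may have exponentially many rows, but it never has to be written down.

**Lemma 2.** *The rank $\rho$ can be computed in polynomial time, and $|\Sigma|\le\min\{2^\rho,|S|+1\}^\rho$. The set $\Sigma$ can be listed in time $|\Sigma|\,\mathrm{poly}(L)$ and polynomial space.*

> **Algorithm 2: Exact lower conditional probability**
>
> **input:** CSDD, $x$, $\mathbf e$
>
> For each $\sigma\in\Sigma$, with $\sigma_n:=+1$ on precise shared nodes:
> 1. For each shared node $n$, children before parents, choose a vertex $\theta^\sigma_n$ of $\mathbb K_n$ minimizing $\sigma_n\sum_b\theta_{n,b}\,q^\sigma(b)$. Set $q^\sigma(n)\leftarrow\sum_b\theta^\sigma_{n,b}\,q^\sigma(b)$.
> 2. Form the CSDD in which $\mathbb K_n$ is replaced by $\{\theta^\sigma_n\}$ at every shared node.
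> 3. Compute its lower conditional probability $\mu^\sigma$ by Lemma 1.
>
> **output:** $\min_{\sigma\in\Sigma}\mu^\sigma$

The next theorem is our main result. Its case $\rho=0$ includes the singly connected circuits of [6, Theorem 4].

**Theorem 1.** *For every CSDD, Algorithm 2 returns $\underline{\mathbb P}(x\mid\mathbf e)$ and finds a selection attaining it. It uses polynomial space and time*

$$\min\{2^\rho,\ |S|+1\}^\rho\cdot\mathrm{poly}(L)\ \le\ 2^{\rho^2}\,\mathrm{poly}(L).$$

If $k$ variables, including $X$, are unobserved, then $\rho\le|\mathcal C|\le2^k$. This gives a bound that does not depend on the topology.

**Corollary 1.** *In every CSDD, a conditional query with $k$ unobserved variables can be answered exactly in time $2^{4^k}\mathrm{poly}(L)$.*

Thus credal classification with a bounded number of missing features is tractable in every CSDD.

**Example 1.** In Section 2, the critical nodes are the $d$ terminal nodes of the readings. Both completions visit all of them, so $U$ is the $2\times d$ matrix of ones and $\rho=1$. The set $\Sigma$ contains only the two constant sign vectors. Each gives $\mu^\sigma=2/3$.

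## 5. Hardness of Conditional Queries in CSDDs

One might expect to reduce $2^{\rho^2}$ to $2^{O(\rho)}$, or to remove one exponential from Corollary 1. Neither is possible under the *exponential time hypothesis* (ETH), which states that for some $c>0$ no algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

The bound holds already for the circuits produced by compilation. Call an SDD *reduced* if the subs of each decision node are distinct and no two nodes normalized for the same vtree node are equivalent.

**Theorem 2.** *Assume ETH. There is a constant $c>0$ such that no algorithm decides whether $\underline{\mathbb P}(x\mid\mathbf e)>1/2$ within any of the time bounds*

$$2^{c\rho^2}\,\mathrm{poly}(L),\qquad L^{c\rho}\,\mathrm{poly}(L),\qquad 2^{c\,4^k}\,\mathrm{poly}(L).$$

*This holds even if the vtree is right-linear, the SDD is reduced, and all decision nodes are precise.*

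The proof encodes the 3-colourability of an $N$-vertex graph in the sign of a multilinear polynomial with only $O(\sqrt N)$ monomials. Each monomial becomes one completion. Together, the upper and lower bounds locate the number of unobserved variables at which tractability ends.

**Corollary 2.** *Queries with $k\le\frac12\log_2\log_2L+h(L)$ can be answered exactly in polynomial time if $h$ is bounded. Under ETH, they cannot if $h(L)\to\infty$.*

Another natural way to relax single connectedness is to bound the multiplicities. This fails at the first step, even for approximate inference.

**Theorem 3.** *Deciding whether $\underline{\mathbb P}(x\mid\mathbf e)\le\mu$ is NP-complete. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish*

$$\underline{\mathbb P}(x\mid\mathbf e)\le2^{-L^{1-\varepsilon}}\qquad\text{from}\qquad\underline{\mathbb P}(x\mid\mathbf e)\ge1-2^{-L^{1-\varepsilon}}.$$

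*This holds even if all decision nodes are precise and have multiplicity one, and all terminal nodes have multiplicity at most two.*

## 6. Robustness of MAP Inference in Multiply Connected CSDDs

As in [6], a MAP inference assigns all the unobserved variables, so its result is a completion $\mathbf z^*$. It is *robust* if $R(\mathbf z^*)<1$, where

$$R(\mathbf z^*)=\max_{\mathbf z\in\mathcal C\setminus\{\mathbf z^*\}}\ \max_{\theta\in\Theta}\ \frac{\mathbb P_\theta(\mathbf z)}{\mathbb P_\theta(\mathbf z^*)}.$$

Empty maxima are zero.

Here the denominator is a single product, so its effect can be absorbed into local weights, in the manner of [16]. Let $T^*=T(\mathbf z^*)$. For $n\in T^*$, let $b_n^*$ be the branch taken by $T^*$, and let $\ell_n=\min_{\mathbb K_n}\theta_{n,b_n^*}>0$. For a live branch $b$ of $n$, define

$$\omega(n,b)=\begin{cases}\max_{\mathbb K_n}\theta_{n,b}&\text{if }n\notin T^*,\\[2pt] \ell_n\cdot\max_{\mathbb K_n}\big(\theta_{n,b}/\theta_{n,b_n^*}\big)&\text{if }n\in T^*.\end{cases}$$

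> **Algorithm 3: Exact robustness**
>
> **input:** CSDD, $\mathbf e$, $\mathbf z^*$
>
> For each live node $n$, children before parents:
> 1. $W(n)\leftarrow\max_b\omega(n,b)\,W(b)$.
> 2. If $n\in T^*$, set $W'(n)\leftarrow\max_{b\ne b_n^*}\omega(n,b)\,W(b)$.
> 3. If $n\in T^*$ and $b_n^*$ is an element $(p,s)$, set $W'(n)\leftarrow\max\{W'(n),\ \ell_nW'(p)W(s),\ \ell_nW(p)W'(s)\}$.
>
> **output:** $W'(r)\big/\prod_{n\in T^*}\ell_n$

The following result needs none of the topological assumptions of [6, Theorem 6].

**Theorem 4.** *For every CSDD, Algorithm 3 returns $R(\mathbf z^*)$ in polynomial time, solving at most one linear program per branch. If $\mathbf z^*$ is not robust, backtracking gives a completion $\mathbf z\ne\mathbf z^*$ and a selection $\theta$ with $\mathbb P_\theta(\mathbf z)\ge\mathbb P_\theta(\mathbf z^*)$.*

**Example 2.** In Section 2, let $\mathbf z^*$ be the completion with a fault. Then $\prod_n\ell_n=\frac12\cdot3^{-d}$. The other completion has weight $\frac12$ at the root, $\frac12$ at the alarm and $\frac13$ at each reading. The output is $1/2$, which certifies robustness for every $d$.

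## 7. Conclusions

The two tasks left open in [6] have different answers. MAP robustness is tractable on all CSDDs. Conditional inference is inapproximable already at multiplicity two, but it is fixed-parameter tractable in the sharing rank and in the number of unobserved variables, with exponents that are optimal under ETH. These are worst-case results, and we have not run experiments. It would be useful to know how large $\Sigma$ is for circuits learned from data.

## Appendix: Proofs

We use standard facts from [17]. A rational linear program over a polytope has an optimal vertex computable in polynomial time, and all vertices have polynomial bit length. A fraction with denominator at most $M$ can be recovered in polynomial time from an approximation with error below $1/(2M^2)$.

### Proof of Lemma 1

By (3) and induction, $0\le\underline q(n)\le q_\theta(n)\le\overline q(n)$ for every $\theta$ and every side node. The lower bound is attained if $n$ and all nodes reached from it through live elements use their local minimizers. The upper bound is attained if they use their local maximizers.

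Next, $f_\theta(n)\ge\underline f(n)$ for every spine node. This is clear for terminal nodes. For decision nodes it follows by induction from (3) and

$$f_\theta(u_b)\,q_\theta(w_b)\ \ge\ \underline f(u_b)\,q_\theta(w_b)\ \ge\ \min\{\underline f(u_b)\,\underline q(w_b),\ \underline f(u_b)\,\overline q(w_b)\}.$$

As $S=\emptyset$, each imprecise side node is below exactly one link $b$. Give it its local minimizer if $\underline f(u_b)\ge0$, and its local maximizer otherwise. Give each spine node its local minimizer, and each node that is not live any vertex. For this selection the displayed inequalities are equalities, again by induction. Hence $\underline f(r)=\min_\theta F_\mu(\theta)$.

For a vertex selection $\theta$, let $\Delta_\theta$ be the product over all nodes of the least common denominator of the entries of $\theta_n$. Then $\Delta_\theta\le M$ for a computable $M=2^{\mathrm{poly}(L)}$. No trace visits a node twice, so every value of every $\mathbb P_{\theta,n}$ is a multiple of $1/\Delta_\theta$. Each message of Algorithm 1 is a value of $q_\theta$ or $f_\theta$ at a vertex selection. The algorithm therefore runs in time polynomial in $L$ and the bit length of $\mu$.

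For the same reason, $\underline{\mathbb P}(x\mid\mathbf e)$ has denominator at most $M$. By (2), it is determined by $O(\log M)$ bisection steps. A last run at $\mu=\underline{\mathbb P}(x\mid\mathbf e)$ gives a selection with $F_\mu(\theta)=0$, which is optimal. ∎

### Proof of Lemma 2

The set $S$ is found by graph search and linear programming. Assume that it is nonempty, since otherwise there is nothing to prove.

For a live node $n$, let $A_n\subseteq\{0,1\}^S$ contain, for each trace of $n$ agreeing with $\mathbf e$, the indicator vector of its critical nodes. Thus $A_r$ is the set of rows of $U$. Let $\iota_n$ be the unit vector of $n$ if $n\in S$, and zero otherwise. For a terminal node, $A_n=\{\iota_n\}$. For a decision node,

$$A_n=\bigcup_{(p,s)\text{ live}}(\iota_n+A_p+A_s).$$

We compute bottom-up a subset $B_n\subseteq A_n$ with the same affine hull and at most $|S|+1$ members. For terminal nodes take $B_n=A_n$. The affine hull of a sum or union of sets depends only on their affine hulls. So for a decision node it suffices to form $\bigcup(\iota_n+B_p+B_s)$ and extract an affine basis by Gaussian elimination. All vectors have entries in $\{0,1\}$, so this takes polynomial time.

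The set $B_r$ spans the row space of $U$, which gives $\rho$. Choose $\rho$ independent rows from it, and let $a_n\in\{0,1\}^\rho$, for $n\in S$, be the columns of the resulting matrix. They are nonzero because $U$ has no zero column. The members of $\Sigma$ are the sign vectors of the open regions into which the hyperplanes $a_n^{\mathsf T}y=0$ divide $\mathbb R^\rho$.

The number $H$ of distinct hyperplanes is at most $\min\{2^\rho-1,|S|\}$. Any $H$ hyperplanes divide $\mathbb R^\rho$ into at most $\sum_{i=0}^\rho\binom Hi\le(H+1)^\rho$ regions [18]. This proves the bound.

To list $\Sigma$, assign the signs one at a time in a depth-first search. Keep a partial assignment if the inequalities $\sigma_na_n^{\mathsf T}y\ge1$ for the assigned nodes are feasible. Every assignment kept extends to a member of $\Sigma$, because finitely many hyperplanes cannot cover a nonempty open set. The search therefore solves at most $2|S||\Sigma|$ linear programs. ∎

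### Proof of Theorem 1

Step 2 of Algorithm 2 leaves the live branches unchanged and produces a query with no critical nodes. The numbers in Step 1 have polynomial bit length, as in the proof of Lemma 1. The time and space bounds thus follow from Lemmas 1 and 2.

Put $\mu=\underline{\mathbb P}(x\mid\mathbf e)$. Step 2 only shrinks credal sets, so $\mu^\sigma\ge\mu$ for all $\sigma$. We must find $\sigma\in\Sigma$ with $\mu^\sigma=\mu$.

*Choice of an optimum.* We have $F_\mu\ge0$ on $\Theta$, and the set $\Theta_0$ of its zeros is nonempty and compact. Choose $\theta\in\Theta_0$ minimizing $\mathbb P_\theta(\mathbf e)$. For $n\in S$, let

$$g_n=\sum_{\mathbf z\in\mathcal C}U_{\mathbf z,n}\,(\mathbb 1[\mathbf z\models x]-\mu)\,\mathbb P_\theta(\mathbf z),\qquad h_n=\sum_{\mathbf z\in\mathcal C}U_{\mathbf z,n}\,\mathbb P_\theta(\mathbf z)>0.$$

Both $g$ and $h$ lie in the row space of $U$. For small $\eta>0$, the vector $\sigma=\operatorname{sign}(g+\eta h)$ therefore belongs to $\Sigma$. It has $\sigma_n=+1$ if $g_n\ge0$, and $\sigma_n=-1$ if $g_n<0$.

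*Changing one node.* Let $\theta'\in\Theta$ differ from $\theta$ only at $n\in S$, and put $t=q_{\theta'}(n)/q_\theta(n)-1$. We claim that

$$F_\mu(\theta')=t\,g_n,\qquad\mathbb P_{\theta'}(\mathbf e)=\mathbb P_\theta(\mathbf e)+t\,h_n.\tag{4}$$

Completions that do not visit $n$ keep their probability. Group the others by the part of their trace outside the part rooted at $n$. By the exchange property and (1), the probability of a group is $q_\theta(n)$ times a factor that does not involve $\theta_n$. Passing to $\theta'$ multiplies it by $1+t$. Since $n$ is a side node, $X$ is constant on each group. Summing over the groups and using $F_\mu(\theta)=0$ gives (4).

If $g_n\ne0$, then $F_\mu(\theta')\ge0$ implies $\sigma_nt\ge0$. If $g_n=0$, then $\theta'\in\Theta_0$. The choice of $\theta$ then gives $th_n\ge0$, so again $\sigma_nt\ge0$. The values at the children of $n$ do not depend on $\theta_n$. We conclude that

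$$\theta_n\ \text{ minimizes }\ \sigma_n\sum_b\theta'_{n,b}\,q_\theta(b)\ \text{ over }\ \theta'_n\in\mathbb K_n.\tag{5}$$

This holds trivially for precise shared nodes as well.

*Comparison with the algorithm.* We have $q^\sigma(n)=q_\theta(n)$ for every shared node. Indeed, the children in its live elements are shared. By induction, the program in (5) is thus the one solved in Step 1, and the optimal values agree.

Let $\hat\theta$ equal $\theta^\sigma$ on shared nodes and $\theta$ elsewhere. Then $q_{\hat\theta}=q_\theta$ on shared nodes, and all other nodes keep their parameters. By (3) and induction, all other values of $q$ and $f$ are unchanged too. Hence $F_\mu(\hat\theta)=F_\mu(\theta)=0$. As $\hat\theta$ is a selection of the CSDD in Step 2, we get $\mu^\sigma=\mu$. Lemma 1 supplies a selection attaining this value. ∎

### Proof of Theorem 2

Under ETH there is $c_0>0$ such that 3-colourability of $N$-vertex graphs cannot be decided in time $O(2^{c_0N})$ [19]; see also [14, Chapter 14]. Take such a graph with $N\ge2$.

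*Step 1: grouping the vertices.* Let $K=\lceil\sqrt N\rceil$ and $D=3^K$. After adding isolated vertices, split the vertices into $K$ groups of size $K$. Number the colourings of each group by $0,\dots,D-1$.

For $i<j$, define $\varphi_{ij}:\{0,\dots,D^2-1\}\to\{0,1\}$ as follows. We set $\varphi_{ij}(y+Dy')=1$ exactly when colouring $y$ of group $i$ and colouring $y'$ of group $j$ properly colour the subgraph induced by the two groups. The graph is 3-colourable if and only if $\sum_{i<j}\varphi_{ij}(y_i+Dy_j)$ can reach $\binom K2$.

Put $\psi_{ij}(u)=u^2+\varphi_{ij}(u)-\varphi_{ij}(0)$, and define

$$w_{ij0}=\psi_{ij}(1),\qquad w_{ijt}=\psi_{ij}(t+1)-2\psi_{ij}(t)+\psi_{ij}(t-1)\quad(1\le t\le D^2-2).$$

These numbers lie in $\{0,\dots,4\}$. For $u\in\{0,\dots,D^2-1\}$,

$$\psi_{ij}(u)=\sum_{t=0}^{D^2-2}w_{ijt}\max\{0,u-t\},\tag{6}$$

since the two sides agree at $0$ and $1$ and have the same second differences.

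*Step 2: a quadratic function with few products.* Introduce $0/1$ variables $a_{it}$ for $1\le i\le K$ and $1\le t\le D-1$, and write $y_i=\sum_ta_{it}$. Introduce also $0/1$ variables $v_{ijtl}$ for $i<j$, $0\le t\le D^2-2$ and $1\le l\le w_{ijt}$. With $\gamma_i=K-i+D^2(i-1)$, let

$$Q=\sum_{i<j}\sum_{t,l}v_{ijtl}\,(y_i+Dy_j-t)-2D\sum_{i<j}y_iy_j-\sum_i\gamma_i\sum_t(2t-1)\,a_{it}.$$

Fix $y_1,\dots,y_K$. By (6), the first term has maximum $\sum_{i<j}\psi_{ij}(y_i+Dy_j)$. The minimum of $\sum_t(2t-1)a_{it}$ is $y_i^2$. Moreover,

$$2D\sum_{i<j}y_iy_j+\sum_i\gamma_iy_i^2=\sum_{i<j}(y_i+Dy_j)^2.$$

The maximum of $Q$ for these $y_i$ is therefore $\sum_{i<j}[\varphi_{ij}(y_i+Dy_j)-\varphi_{ij}(0)]$. Put $Q_0=\binom K2-\sum_{i<j}\varphi_{ij}(0)$. Then $\max Q=Q_0$ if the graph is 3-colourable, and $\max Q\le Q_0-1$ otherwise.

Rename all the variables $\xi_1,\dots,\xi_d$, where $d=O(K^2D^2)$, and write $\lambda(I)=\sum_{\nu\in I}\xi_\nu$. With $\beta_{ij}=\sum_{t,l}v_{ijtl}$, the quadratic part of $Q$ is

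$$\sum_iy_i\Big(\sum_{j>i}\beta_{ij}\Big)+D\sum_jy_j\Big(\sum_{i<j}\beta_{ij}\Big)-2D\sum_jy_j\Big(\sum_{i<j}y_i\Big).$$

The linear part has integer coefficients in $(-2KD^3,0]$. Expand their absolute values in binary, using $B=\lceil\log_2(2KD^3)\rceil=O(K)$ digits. We obtain

$$Q=\sum_{h=1}^{3K}\alpha_h\,\lambda(I_h)\,\lambda(J_h)-\sum_{h=0}^{B-1}2^h\,\lambda(E_h),\tag{7}$$

where $|\alpha_h|\le2D$ and $I_h\cap J_h=\emptyset$. Some of the index sets may be empty.

*Step 3: a polynomial with few monomials.* Let $\delta=1/\big(4d^3(18KD+2^B)\big)$. For $\tau\in[\frac12,\frac{1+\delta}2]^d$, define

$$\tilde\lambda(I)=\frac1\delta\Big(\prod_{\nu\in I}2\tau_\nu-1\Big).$$

Let $\tilde Q(\tau)$ be (7) with $\tilde\lambda$ in place of $\lambda$, and let $G=Q_0-\frac12-\tilde Q$. Since $I_h\cap J_h=\emptyset$, the polynomial $G$ is multilinear. Each product contributes at most three nonconstant monomials, so

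$$G(\tau)=\sum_{j=1}^m\kappa_j\prod_{\nu\in M_j}\tau_\nu,\qquad m\le9K+B+1=O(K),$$

with distinct sets $M_j$ and nonzero rationals $\kappa_j$ of bit length $2^{O(K)}$.

The vertices of the box are given by $2\tau_\nu=1+\delta\xi_\nu$ with $\xi\in\{0,1\}^d$. At such a vertex, $\tilde\lambda=((1+\delta)^\lambda-1)/\delta$. Since $\delta\lambda\le1$, we have $1+\delta\lambda\le(1+\delta)^\lambda\le1+\delta\lambda+\delta^2\lambda^2$. Hence

$$0\le\tilde\lambda-\lambda\le\delta d^2,\qquad\tilde\lambda\le2d.$$

Each product $\lambda(I_h)\lambda(J_h)$ thus changes by at most $3\delta d^3$, and

$$|\tilde Q-Q|\le3K\cdot2D\cdot3\delta d^3+2^B\delta d^2\le\tfrac14.$$

A multilinear polynomial attains its minimum over a box at a vertex. So $\min G\le-\frac14$ if the graph is 3-colourable, and $\min G\ge\frac14$ otherwise.

*Step 4: the CSDD.* Let $k=1+\lceil\log_2m\rceil$, and use the right-linear vtree on $X,H_1,\dots,H_{k-1},Y_1,\dots,Y_d$. For each $Y_\nu$ create one node $\top_\nu$, whose probability $\tau_\nu$ of the true state ranges over $[\frac12,\frac{1+\delta}2]$.

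For each $j$, represent the term $\bigwedge_{\nu\notin M_j}Y_\nu$ by a chain of nodes $n_{j,1},\dots,n_{j,d}$. For $\nu<d$,

$$n_{j,\nu}=\begin{cases}\{(\top_\nu,\ n_{j,\nu+1})\}&\text{if }\nu\in M_j,\\ \{(Y_\nu,\ n_{j,\nu+1}),\ (\neg Y_\nu,\ \bot)\}&\text{otherwise.}\end{cases}$$

The last node $n_{j,d}$ is $\top_d$ if $d\in M_j$, and $Y_d$ otherwise. The decision nodes of a chain have one branch each, so they are precise.

Give each $j$ its own assignment of $(X,H_1,\dots,H_{k-1})$, called its code, with $X$ true exactly when $\kappa_j>0$. Build a decision tree on these variables in which code $j$ leads to $n_{j,1}$, and a prefix of no code leads to $\bot$. Give each branch a precise probability proportional to the sum of $|\kappa_j|$ over the codes below it. Code $j$ then has probability $|\kappa_j|/\|\kappa\|_1$.

Merge equivalent chain nodes and equal literals, which does not change any $\mathbb P_\theta$. The $m$ terms are pairwise inequivalent. Distinct tree nodes of the same depth lead to disjoint nonempty families of terms, so they are inequivalent too. The SDD is therefore reduced.

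Let $\mathbf e$ set every $Y_\nu$ to true, and let $x$ be the true state of $X$. By (1),

$$2F_{1/2}(\theta)=\mathbb P_\theta(x,\mathbf e)-\mathbb P_\theta(\neg x,\mathbf e)=G(\tau)/\|\kappa\|_1.$$

By (2), $\underline{\mathbb P}(x\mid\mathbf e)>1/2$ if and only if the graph is not 3-colourable.

*Step 5: running times.* The construction takes time $2^{O(K)}$. For an absolute constant $C$, we have $\log_2L\le CK$ and $\rho\le2^k\le4m\le CK$. Any of the three time bounds in the theorem would thus decide 3-colourability in time $2^{cC^2N+O(\sqrt N)}$. For $c<c_0/C^2$, this contradicts ETH. ∎

### Proof of Corollary 2

If $h$ is bounded, then $4^k=O(\log L)$ and Corollary 1 applies.

Suppose that $h(L)\to\infty$ and that these queries can be answered in time $O(L^a)$, with $a\ge1$. Fix a rational $\varepsilon$ with $0<\varepsilon<c_0/(2a)$. For large $N$, pad the instance from the proof of Theorem 2 by repeating a linear constraint until $L=\Theta(2^{\varepsilon N})$. Then $4^k=O(N)=O(\log L)$, so the condition on $k$ holds for all large $N$. This decides 3-colourability in time $O(2^{c_0N})$, contradicting ETH. ∎

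### Proof of Theorem 3

A vertex selection with $F_\mu(\theta)\le0$ is a certificate of polynomial length, and it can be checked by (3). This gives membership in NP.

For hardness, take a graph with $N\ge2$ vertices, $M\ge1$ edges and independence number $\alpha$, and an integer $1\le\kappa\le N$. Deciding whether $\alpha\ge\kappa$ is NP-hard [20].

*Step 1: a ratio of polynomials.* Introduce a variable $\tau_{v,f}$ for each vertex $v$ and each edge $f$ incident to it. Let

$$A=1+\sum_v\prod_{f\ni v}\tau_{v,f},\qquad B=1+N\sum_{f=\{u,v\}}\tau_{u,f}\,\tau_{v,f}.$$

Each variable occurs once in $A$ and once in $B$. Let $\eta=1/(8N^4)$, and let $\Gamma$ be the maximum of $A/B$ on $[\eta,1-\eta]^{2M}$. We claim that

$$\alpha+\tfrac12\le\Gamma\le\alpha+1.\tag{8}$$

Consider a point of $\{0,1\}^{2M}$. If $B>1$, then $B\ge N+1\ge A$. If $B=1$, the vertices whose product equals one form an independent set, so $A\le\alpha+1$. The multilinear polynomial $A-(\alpha+1)B$ is therefore nonpositive on $[0,1]^{2M}$. This is the upper bound.

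For the lower bound, set $\tau_{v,f}=1-\eta$ for $v$ in a maximum independent set, and $\tau_{v,f}=\eta$ otherwise. Then $A\ge(\alpha+1)(1-N\eta)$ and $B\le1+N^3\eta$. As $\alpha+1\le2N$,

$$A/B\ge(\alpha+1)(1-2N^3\eta)\ge\alpha+\tfrac12.$$

*Step 2: one block.* Let $h$ be least with $2^h>\max\{N,M\}$. Use a right-linear vtree on unobserved variables $H_1,\dots,H_h$ followed by $2M$ variables $Y_\nu$, one for each pair $\nu=(v,f)$. All the $Y_\nu$ are observed to be true. Create a node $\top_\nu$ for $Y_\nu$ with parameter $\tau_\nu\in[\eta,1-\eta]$.

By splitting its constant term $1$ into equal parts, write $A=\sum_{j=1}^{2^h}c_j\prod_{\nu\in M_j}\tau_\nu$ with all $c_j>0$. Build a complete decision tree on the $H_i$, with precise parameters, that reaches leaf $j$ with probability proportional to $c_j2^{-|M_j|}$.

At leaf $j$, attach a chain of one-element decision nodes over the $Y_\nu$. Its terminal node for $Y_\nu$ is $\top_\nu$ if $\nu\in M_j$. Otherwise it is a fresh $\top$ node with parameter $1/2$. The chain gives the evidence probability $2^{-2M+|M_j|}\prod_{\nu\in M_j}\tau_\nu$.

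The root $n_A$ of this tree represents a tautology. It gives the evidence probability $c_AA(\tau)$, where $c_A>0$ is a rational computable in polynomial time. Build $n_B$ and $c_B$ from $B$ in the same way. Use the same nodes $\top_\nu$, and fresh copies of everything else, including each occurrence of a literal.

*Step 3: amplification.* Let $J=5N^{a+1}$, where $a$ is an integer constant fixed below. Take $J$ copies of the block on disjoint variables. Join the copies of $n_A$ into a chain

$$r_A=\{(n_A^{(1)},\ \{(n_A^{(2)},\ \cdots)\})\}$$

whose last sub is $n_A^{(J)}$. These are valid decision nodes because their primes are tautologies. Define $r_B$ likewise. The root is $\{(X,r_B),(\neg X,r_A)\}$. Its precise parameters satisfy

$$\frac{\theta_{\neg X}}{\theta_X}=\Big(\frac{c_B}{c_A\,(\kappa+1/4)}\Big)^J.$$

Each copy of $\top_\nu$ has multiplicity two, and every other node has multiplicity one.

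Let $x$ be the true state of $X$. The blocks have separate parameters, so

$$\underline{\mathbb P}(x\mid\mathbf e)=\frac1{1+\Omega},\qquad\Omega=\max_\theta\frac{\mathbb P_\theta(\neg x,\mathbf e)}{\mathbb P_\theta(x,\mathbf e)}=\Big(\frac{\Gamma}{\kappa+1/4}\Big)^J.$$

If $\alpha\ge\kappa$, then $\Gamma\ge\kappa+\frac12$ by (8), and $\Omega\ge(1+\frac1{5N})^J\ge2^{N^a}$. If $\alpha<\kappa$, then $\Gamma\le\kappa$, and $\Omega\le(1+\frac1{5N})^{-J}\le2^{-N^a}$. The lower probability is accordingly at most $2^{-N^a}$ or at least $1-2^{-N^a}$.

For fixed $a$, the construction takes polynomial time. For large $N$ it has $L\le N^{a+C}$, where $C$ does not depend on $a$. Choose $a$ with $(a+C)(1-\varepsilon)\le a$. Then $N^a\ge L^{1-\varepsilon}$, which gives the stated gap. ∎

### Proof of Theorem 4

Fix a completion $\mathbf z$. By (1), the ratio $\mathbb P_\theta(\mathbf z)/\mathbb P_\theta(\mathbf z^*)$ is a product of positive factors, one for each node visited by either trace. The factor of $n$ depends only on $\theta_n$, so the factors can be maximized separately. There are three cases.

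- If $(n,b)\in T(\mathbf z)$ and $n\notin T^*$, the factor is $\theta_{n,b}$, with maximum $\omega(n,b)$.
- If $(n,b)\in T(\mathbf z)$ and $n\in T^*$, it is $\theta_{n,b}/\theta_{n,b_n^*}$, with maximum $\omega(n,b)/\ell_n$.
- If $n\notin T(\mathbf z)$ and $n\in T^*$, it is $1/\theta_{n,b_n^*}$, with maximum $1/\ell_n$.

Therefore

$$\max_{\theta\in\Theta}\frac{\mathbb P_\theta(\mathbf z)}{\mathbb P_\theta(\mathbf z^*)}=\frac{\prod_{(n,b)\in T(\mathbf z)}\omega(n,b)}{\prod_{n\in T^*}\ell_n}.\tag{9}$$

Call the product of $\omega$ over a trace its weight. By induction, $W(n)$ is the largest weight of a trace of $n$ agreeing with $\mathbf e$.

For $n\in T^*$, we claim that $W'(n)$ is the largest weight of such a trace other than the part of $T^*$ rooted at $n$. Such a trace either starts with a branch $b\ne b_n^*$, or starts with $b_n^*=(p,s)$ and differs from $T^*$ within $p$ or within $s$. Since $\omega(n,b_n^*)=\ell_n$, these are the cases compared in Steps 2 and 3. The claim follows by induction. Applied at the root, together with (9), it shows that the output is $R(\mathbf z^*)$.

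Each $\ell_n$, and each weight at a node outside $T^*$, takes one linear program. For $n\in T^*$ and $b\ne b_n^*$, write $\mathbb K_n=\{\theta_n:A\theta_n\le a\}$. The substitution $t=1/\theta_{n,b_n^*}$, $y=t\,\theta_n$ of [21] turns the maximization of the ratio into the linear program

$$\max\{y_b:\ Ay\le t\,a,\ \ y_{b_n^*}=1,\ \ t\ge0\}.$$

Here $t=0$ is infeasible because $\mathbb K_n$ is nonempty and bounded. Each nonzero message is a product of at most one weight per node, so it has polynomial bit length.

Finally, backtracking from $W'(r)$ gives a maximizing completion $\mathbf z\ne\mathbf z^*$. The local optimizers in the three cases above, extended arbitrarily to the other nodes, give a selection attaining (9). ∎
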